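# Transductive Learning from Any Known Distribution of Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study transductive binary classification when the training and test sets are drawn from an arbitrary known distribution, independently of the labels, and all unlabeled inputs are known. Suppose that the test risk of any single fixed classifier can be estimated with mean squared error $v$. We show that the test risks of a whole class of VC dimension $d\ge3$ can then be estimated simultaneously, with expected error $O(v^{1/(d+2)})$, whatever the sample sizes. The same rate bounds the regret against the best classifier on the test set, and it is optimal in the worst case, up to universal constants. When the guarantee for one classifier has exponential tails, we obtain PAC-Bayesian bounds whose prior may depend on the split.

## 1 INTRODUCTION

The transductive setting of Vapnik [1998] makes no assumption on the origin of the data. It does assume that the labeled examples form a uniformly random subset of the full sample. This excludes many ordinary experiments, such as training on the past and testing on the future, labeling whole clusters, or recruiting subjects through their acquaintances. Such splits lack the symmetry on which Vapnik–Chervonenkis (VC) theory rests, and uniform convergence can fail completely (Section 3.2).

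Improving on Derbeko et al. [2004], Bégin et al. [2014] proved a PAC-Bayesian theorem for uniform splits with two notable features. The split enters only through its effect on *one fixed classifier*, and the resulting bounds do not diverge as the full sample grows. This raises a general question. Does a guarantee for one classifier suffice for learning, however the split is drawn and however large the full sample is?

We answer positively, provided that the learner knows all inputs and the distribution of the split, and that the split is independent of the labels.

- If one classifier can be evaluated with mean squared error $v$, every class of VC dimension $d\geq3$ can be evaluated and learned at rate $v^{1/(d+2)}$ (Theorem 6). No learner does better in the worst case (Corollary 13).
- For learners that output Gibbs classifiers, the condition $v\to0$ is also necessary (Corollary 7).
- A Chernoff-type bound for one classifier yields a PAC-Bayesian bound at the usual square-root rate, for priors that depend on the split. A Hoeffding-type bound yields the same with an extra logarithm, which cannot be removed (Theorem 9 and Corollary 13).

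Our estimates are obtained by imputing the test labels. They are generally not training risks.

### 1.1 Uniform versus Arbitrary Splits

The full sample consists of $N$ inputs, identified with their indices, and a fixed *labeling* $y\in\{-1,1\}^N$. A *design* is a distribution on a finite set $\Omega$ of *splits*. Each split $\omega$ specifies a training set $S$ and a disjoint, nonempty test set $U$. These need not exhaust the full sample. The learner receives all inputs, the design, the split, and $y_S$.

On $\mathbb R^U$, and likewise on any finite set, we use the inner product $\langle a,b\rangle=\frac1{|U|}\sum_{i\in U}a_ib_i$ and its norm $\|\cdot\|$. A classifier is a vector $h\in\{-1,1\}^U$. An *imputation* is a rule $\hat y(\omega,y_S)\in[-1,1]^U$. The test risk and the imputed risk are

$$R_U(h)=\tfrac12\big(1-\langle h,y\rangle\big),\qquad \widehat R(h)=\tfrac12\big(1-\langle h,\hat y\rangle\big).$$

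For the Gibbs classifier $G_Q$, both are averaged over $h\sim Q$.

The hypothesis class $\mathcal H_\omega$ may depend on the split in any known way. Restrictions of a fixed class are a special case. The *regret* of a learner with output $\hat h$ is

$$\mathbf E\Big[R_U(\hat h)-\min_{h\in\mathcal H_\omega}R_U(h)\Big].$$

A *Gibbs learner* outputs $G_Q$ for some $Q$ on $\mathcal H_\omega$.

The errors of a classifier fixed before the split form a vector $f\in\{0,1\}^N$, with means $\bar f_S$ and $\bar f_U$ on the two sets. A *validator* is an estimate $r(f)\in[0,1]$ of $\bar f_U$ that depends only on $\omega$ and $f_S$. The *validation variance* of the design is

$$\min_r\ \max_{f\in\{0,1\}^N}\ \mathbf E_\omega\big(r(f)-\bar f_U\big)^2. \tag{1}$$

This is the worst-case expected error of Chen et al. [2020]. It is $O(1/|S|+1/|U|)$ for uniform splits. It is $O(1/\ln N)$ when $S$ is the past and $U$ is a suitably randomized window of the future [Drucker, 2013, Qiao and Valiant, 2019].

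Throughout, $C$ and $c$ are positive universal constants whose values may change, and $I(\cdot)$ is the indicator function.

### 1.2 PAC-Bayesian Theory with a Fixed Prior

Given a validator, a convex function $\mathcal D:[0,1]^2\to[0,\infty)$ and $n>0$, let

$$\mathcal T\ \stackrel{\rm def}{=}\ \max_{f}\ \mathbf E_\omega\, e^{n\mathcal D(r(f),\bar f_U)}. \tag{2}$$

The argument of Germain et al. [2009] and Bégin et al. [2014] applies to every design. We need it in the following form.

**Theorem 1.** *For any distribution $P$ on $\{0,1\}^N$ that does not depend on the split, there is $\Lambda(\omega)\ge0$ with $\mathbf E_\omega e^\Lambda\le\mathcal T$ such that, for all $\omega$ and all $Q$,*

$$n\,\mathcal D\big(\mathbf E_{f\sim Q}\,r(f),\ \mathbf E_{f\sim Q}\,\bar f_U\big)\le \mathrm{KL}(Q\|P)+\Lambda(\omega).$$

*Proof.* Take $\Lambda=\ln\mathbf E_{f\sim P}\,e^{n\mathcal D(r(f),\bar f_U)}$. Apply Jensen's inequality and the change of measure inequality $\mathbf E_Q X\le\mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^X$. □

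Theorem 1 does not answer our question. Two classifiers that nearly agree on the full sample may disagree everywhere on $U$. A small cover of the class must therefore be built on $U$, and a prior on that cover depends on the split.

We use two further tools. The first is a case of the minimax theorem [Sion, 1958].

**Lemma 2.** *Let $L(a,y)$ be continuous and convex in $a$, which ranges over a compact convex subset of a Euclidean space. Suppose that for every distribution $\mu$ on labelings, some $a$ satisfies $\mathbf E_{y\sim\mu}L(a,y)\le\varepsilon$. Then some $a$ satisfies $L(a,y)\le\varepsilon$ for every $y$.*

**Lemma 3.** *Let $\mathcal H\subseteq\{-1,1\}^U$ have VC dimension at most $d$, with $d\ge3$, and let $J\ge0$. Every $h\in\mathcal H$ disagrees on at most a fraction $2^{-J}$ of $U$ with a classifier $h_J=a_0+\dots+a_J$. Each link $a_j$ has entries in $[-2,2]$ and is supported on at most a fraction $2^{1-j}$ of $U$. As $h$ varies, $a_j$ takes at most $D_j=(16\cdot2^j)^d$ values.*

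*Proof.* By Haussler [1995], an $\varepsilon$-separated subset of $\mathcal H$ has at most $e(d+1)(2e/\varepsilon)^d\le(16/\varepsilon)^d$ elements. Take a maximal $2^{-j}$-separated subset $\mathcal N_j$ for each $j$. Map $h$ to a nearest $h_J\in\mathcal N_J$, and each $h_j$ to a nearest $h_{j-1}\in\mathcal N_{j-1}$. Set $a_0=h_0$ and $a_j=h_j-h_{j-1}$. □

## 2 TRANSDUCTIVE THEORY FOR ARBITRARY DESIGNS

### 2.1 A General Theorem

By Lemma 2, we may suppose that $y$ is drawn from a known distribution $\mu$, independently of the split. We then use the imputation $\hat y=\mathbf E_\mu[y_U\mid y_S]$, and define its *residual* $g=\frac12(y_U-\hat y)$. For each split, $g$ is a centered random vector in $[-1,1]^U$, and

$$\widehat R(h)-R_U(h)=\langle h,g\rangle. \tag{3}$$

Bégin et al. [2014], following Lacasse et al. [2006], exploit the disagreement of two independent voters. Our key step is to apply the validator to the disagreement of two independent *labelings*.

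**Lemma 4.** *For any design of validation variance at most $v$, and for any $\mu$, the residuals $g,g'$ of independent labelings $y,y'\sim\mu$ under the same split satisfy*

$$\mathbf E_\omega\,\mathbf E_{y,y'}\langle g,g'\rangle^2\le v/4.$$

*Proof.* Let $f_i=I(y_i\ne y'_i)$, so that $\langle y,y'\rangle=1-2\bar f_U$. Fix $\omega$. On $L^2(\mu)$, the map $\Pi X=X-\mathbf E[X\mid y_S]$ is an orthogonal projection. Hence $\Pi\otimes\Pi$ is an orthogonal projection on $L^2(\mu\otimes\mu)$. It sends $y_iy_i'$ to $4g_ig_i'$. It also annihilates every function of $(y_S,y'_S)$, including constants and $r(f)$. Therefore

$$4\langle g,g'\rangle=2\,(\Pi\otimes\Pi)\big(r(f)-\bar f_U\big).$$

Projections do not increase norms, so $\mathbf E_{y,y'}\langle g,g'\rangle^2\le\frac14\mathbf E_{y,y'}(r(f)-\bar f_U)^2$. Since $f$ is independent of the split, averaging over $\omega$ and using (1) proves the claim. □

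This suggests a measure of complexity. For a finite set $W$, call a finitely supported random vector $g\in[-1,1]^W$ *$v$-admissible* if $\mathbf Eg=0$ and $\mathbf E\langle g,g'\rangle^2\le v$, where $g'$ is an independent copy. For a class $\mathcal H$ on $W$, let

$$\Phi(\mathcal H,v)\ \stackrel{\rm def}{=}\ \sup_{g\ v\text{-admissible}}\ \mathbf E\max_{h\in\mathcal H}\langle h,g\rangle .$$

This is a Rademacher complexity in which independent signs are replaced by any bounded noise with small pairwise correlations. Indeed,

$$\mathbf E\langle g,g'\rangle^2=\frac1{|W|^2}\sum_{w,w'\in W}\big(\mathbf E\,g(w)g(w')\big)^2. \tag{4}$$

**Theorem 5.** *For any design of validation variance at most $v$, and for any classes $\mathcal H_\omega$, there are a Gibbs learner and an imputation such that, for every labeling,*

*a) the regret of the learner is at most $2\max_\omega\Phi(\mathcal H_\omega,v)$;*

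*b)* $\displaystyle\mathbf E_\omega\max_{h\in\mathcal H_\omega}|\widehat R(h)-R_U(h)|\le2\max_\omega\Phi(\mathcal H_\omega\cup-\mathcal H_\omega,v)$.

*Proof.* Fix $\mu$. Let $v_\omega=\mathbf E_{y,y'}\langle g,g'\rangle^2$ and $\lambda_\omega=\max(1,v_\omega/v)^{1/4}$. Then $g/\lambda_\omega$ is $v$-admissible, and Lemma 4 gives $\mathbf E\lambda_\omega\le1+\mathbf Ev_\omega/v\le2$. By (3), Bound (b) holds on average over $y\sim\mu$.

Now let $\hat h$ minimize $\widehat R$ over $\mathcal H_\omega$. Conditioning on $y_S$ gives $\mathbf E_\mu R_U(\hat h)=\mathbf E_\mu\min_h\widehat R(h)$. Moreover,

$$\min_h\widehat R(h)-\min_hR_U(h)\le\max_h\langle h,g\rangle .$$

Thus (a) also holds on average over $\mu$. The regret is linear in the Gibbs learner, and the left side of (b) is convex in the imputation. Lemma 2 applies to both. □

Section 3.1 shows that, for every class, some design makes Bound (a) tight up to a factor of 10.

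### 2.2 The Rate for VC Classes

**Theorem 6.** *For any design of validation variance at most $v$, for any $d\ge3$, and for any classes $\mathcal H_\omega$ of VC dimension at most $d$, there is an imputation such that, for every labeling,*

$$\mathbf E_\omega\max_{h\in\mathcal H_\omega}\big|\widehat R(h)-R_U(h)\big|\le C\,v^{1/(d+2)}.$$

*Minimizing $\widehat R$ over $\mathcal H_\omega$ gives at most twice this regret.*

*Proof.* Let $\eta=v^{1/(d+2)}$. We may assume $\eta\le1/16$, since the claim is otherwise trivial. By Theorem 5(b), it suffices to bound $\mathbf E\max_h|\langle h,g\rangle|$ for a $v$-admissible $g$.

The operator $\Sigma a=\mathbf E[\langle a,g\rangle g]$ satisfies $\operatorname{tr}\Sigma^2=\mathbf E\langle g,g'\rangle^2$. Let $\Pi_j$ be the orthogonal projection onto the span of the links $a_j$ of Lemma 3. Its rank is at most $D_j$, so the Cauchy–Schwarz inequality gives

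$$\mathbf E\|\Pi_jg\|^2=\operatorname{tr}(\Pi_j\Sigma)\le\sqrt{D_j\,\mathbf E\langle g,g'\rangle^2}. \tag{5}$$

Since $\|a_j\|^2\le8\cdot2^{-j}$ and $|\langle h-h_J,g\rangle|\le2^{1-J}$, we obtain

$$\mathbf E\max_h|\langle h,g\rangle|\le2^{1-J}+\sqrt8\,\sigma v^{1/4},\qquad \sigma\stackrel{\rm def}{=}\sum_{j=0}^J2^{-j/2}D_j^{1/4}. \tag{6}$$

Choose $J\geq0$ with $16\cdot2^J\le1/\eta<32\cdot2^J$. The terms of $\sigma$ grow geometrically, with ratio $2^{(d-2)/4}\ge2^{1/4}$. Hence

$$\sigma v^{1/4}\le7\cdot2^{-J/2}\,\eta^{-d/4}\,\eta^{(d+2)/4}\le7\sqrt{32}\,\eta .$$

As $2^{1-J}\le64\eta$, the proof is complete. □

The next result shows that validation is also necessary.

**Corollary 7.** *For any sequence of designs, the following are equivalent.*

*a) The validation variance tends to zero.*

*b) For every $d$, Gibbs learners achieve regret tending to zero, uniformly over labelings and over classes of VC dimension at most $d$.*

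*c) Gibbs learners achieve this for the class of the two constant classifiers.*

*Proof.* Theorem 6 gives (a)⇒(b), and (b)⇒(c) is immediate.

Suppose that a Gibbs learner for the two constants has regret at most $\varepsilon$ on every labeling. Given $f\in\{0,1\}^N$ and $t\in[0,1]$, run it on independent random labels of means $f_i-t$. Let $q_t$ be the expected weight that it gives to the constant $+1$. This depends only on $t$, $\omega$ and $f_S$. Set $e_t=|q_t-I(t<\bar f_U)|$.

Given the split, the test labels are independent of the output. The expected risk of the learner therefore exceeds that of the constant with the smaller expected risk by $e_t|\bar f_U-t|$. It follows that $\mathbf E_\omega\, e_t|\bar f_U-t|\le\varepsilon$.

Take $r(f)=\int_0^1q_t\,dt$. Since $0\le e_t\le1$,

$$(r(f)-\bar f_U)^2\le\Big(\int_0^1e_t\,dt\Big)^2\le4\int_0^1e_t\,|\bar f_U-t|\,dt .$$

Thus the validation variance is at most $4\varepsilon$. □

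### 2.3 Explicit PAC-Bayesian Bounds with Split-Dependent Priors

We now use the exponential moment (2), with one of the convex functions

$$\mathcal D_H(q,p)=(\sqrt q-\sqrt p)^2,\qquad\mathcal D_2(q,p)=(q-p)^2.$$

A bound on $\mathcal T$ is a Chernoff-type guarantee in the first case and a Hoeffding-type guarantee in the second. The next lemma replaces the pair of labelings of Lemma 4 by a vote among many.

**Lemma 8.** *For any $\mu$, there is $\Lambda(\omega)\ge0$ with $\mathbf E_\omega e^\Lambda\le\mathcal T$ and the following property. Fix a split, a number $\kappa\ge0$, and a vector $a\in[-1,1]^U$ supported on at most a fraction $\beta$ of $U$. With $z=(\kappa+1+\Lambda)/n$, the residual satisfies*

$$\Pr_{y\sim\mu}\big(|\langle a,g\rangle|>\Gamma(z)\big)\le2e^{-\kappa},$$

*where $\Gamma(z)=C\beta^{1/3}\sqrt z$ if $\mathcal D=\mathcal D_H$, and $\Gamma(z)=C\sqrt z\,\ln(e+z^{-1/2})$ if $\mathcal D=\mathcal D_2$.*

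*Proof.* Let $\mu_0$ be the law of $y\sim\mu$ multiplied by a uniform random sign. Define a prior $P$ on $\{0,1\}^N$ as follows. Draw $k\ge1$ with probability $2^{-k}$, draw $t$ uniformly in $\{1,\dots,k\}$, and draw $y^1,\dots,y^k$ independently from $\mu_0$. Return

$$f_i=I\big(|y_i^1+\dots+y_i^k|\ge t\big). \tag{7}$$

Let $\Lambda$ be given by Theorem 1 for this prior.

Fix the split and an event $A$ with $\mu(A)\ge e^{-\kappa}$, and put $M=\mathbf E[g\mid A]$. It suffices to prove that $|\langle a,M\rangle|\le\Gamma(z)$. Indeed, neither of the events $\{\pm\langle a,g\rangle>\Gamma(z)\}$ can then have probability $e^{-\kappa}$ or more.

*Two distributions that agree on $S$.* Draw $y\sim\mu(\cdot\mid A)$, and then draw $y'$ from $\mu$ conditioned on $y'_S=y_S$. The laws of $y$ and $y'$ are both at most $e^\kappa\mu$ pointwise. Let $\rho$ be the equal mixture of the laws of $y$ and $-y'$. Then $\rho\le e^\kappa\mu_0$, the mean of $\rho$ on $U$ is $M$, and its marginal on $S$ is symmetric. Its symmetrization $\rho_0$ also satisfies $\rho_0\le e^\kappa\mu_0$. It has mean zero and the same marginal on $S$.

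Fix $k$ and $t$. Let $Q$ and $Q_0$ be the laws of (7) when the labelings are drawn from $\rho$ and from $\rho_0$. Both are at most $(4e^\kappa)^kP$, and they give the same expectation to $r(f)$. Let $p$ and $p_0$ be the expectations that they give to $\bar f_U$. By Theorem 1, the function $\mathcal D$ between the common expectation of $r(f)$ and either of $p,p_0$ is at most $2kz$. Since $\sqrt{\mathcal D}$ is a metric,

$$\mathcal D(p_0,p)\le8kz. \tag{8}$$

*Choice of the vote.* Let $\psi(b)$ be the probability that a sum $X$ of $k$ independent signs of mean $b$ satisfies $|X|\ge t$. Then $p_0=\psi(0)$, and $p$ is the average of $\psi(M_i)$ over $U$. Also $\psi(b)\ge\psi(0)$. For $|b|<1$, this holds because the likelihood ratio of $|X|$ against mean zero is proportional to $\cosh(|X|\operatorname{artanh}b)$, which is nondecreasing in $|X|$. For $|b|=1$ it is trivial.

For $x\in(0,1]$, let $\phi=\phi(x)$ be the fraction of $U$ on which $|M_i|\ge x$, and assume $\phi>0$. Given $\ell\ge2$, take $k=\lceil8\ell/x^2\rceil\le9\ell/x^2$ and $t=\lceil kx/2\rceil$. Hoeffding's inequality gives $\psi(0)\le2e^{-\ell}$, and $\psi(b)\ge1-e^{-\ell}$ for $|b|\ge x$.

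For $\mathcal D_2$, take $\ell=2$. Then $p-p_0\ge\phi/2$, and (8) gives $\phi\le24\sqrt z/x$.

For $\mathcal D_H$, take $\ell=\ln(16/\phi)\le C\phi^{-1/3}$. Then $p_0\le\phi/8$ and $p\ge\phi/2$, so (8) gives $\phi/8\le72\ell z/x^2$. Hence $\phi\le C(\sqrt z/x)^{3/2}$.

In both cases, $|\langle a,M\rangle|\le\int_0^1\min(\beta,\phi(x))\,dx\le\Gamma(z)$. □

**Theorem 9.** *For any design, for any validator, for any $n>0$, for $\mathcal D\in\{\mathcal D_H,\mathcal D_2\}$, and for any priors $P_\omega$ on $\{-1,1\}^U$, there is an imputation with the following property. For every labeling and every $\delta\in(0,1]$, with probability at least $1-\delta$ over the split, all posteriors $Q$ satisfy*

*a)* $\ |\widehat R(G_Q)-R_U(G_Q)|\le C\sqrt{K/n}\ $ *if $\mathcal D=\mathcal D_H$,*

*b)* $\ |\widehat R(G_Q)-R_U(G_Q)|\le C\sqrt{K/n}\,\ln(e+n/K)\ $ *if $\mathcal D=\mathcal D_2$,*

*where $K=\mathrm{KL}(Q\|P_\omega)+\ln(5\mathcal T/\delta)$ and $\mathcal T$ is defined by (2).*

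*Proof.* Take $\beta=1$. In both cases, $\Gamma$ is a concave increasing bijection of $[0,\infty)$, so $\Gamma^{-1}$ is convex.

Fix $\mu$, $\omega$ and $h$. By Lemma 8, the variable $X=n\Gamma^{-1}(|\langle h,g\rangle|)-1-\Lambda$ satisfies $\Pr(X>\kappa)\le2e^{-\kappa}$ for all $\kappa\ge0$. Thus $\mathbf E_\mu e^{X/2}\le3$. Since $3\sqrt{e\mathcal T}\le5\mathcal T$, Equation (3) shows that

$$\mathbf E_\omega\,\mathbf E_{h\sim P_\omega}\exp\Big(\tfrac n2\,\Gamma^{-1}\big(|\widehat R(h)-R_U(h)|\big)\Big)\le5\mathcal T$$

holds on average over $y\sim\mu$. The left side is convex in the imputation. By Lemma 2, a single imputation satisfies this inequality for every labeling.

Markov's inequality, the change of measure and Jensen's inequality now give $|\widehat R(G_Q)-R_U(G_Q)|\le\Gamma(2K/n)$ for all $Q$, with probability at least $1-\delta$. □

**Corollary 10.** *Let $\mathcal T$ be defined by (2) with $\mathcal D=\mathcal D_H$. For any $d\ge3$ and any classes $\mathcal H_\omega$ of VC dimension at most $d$, there is an imputation such that, for every labeling,*

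$$\mathbf E_\omega\max_{h\in\mathcal H_\omega}|\widehat R(h)-R_U(h)|\le C\sqrt{(d+\ln\mathcal T)/n}.$$

*Proof.* Fix $\mu$ and $\omega$. Apply Lemma 3 with $2^{-J}<1/|U|$, so that $h_J=h$. Lemma 8 for the vectors $a_j/2$ and a union bound give

$$\mathbf E_\mu\max_{a_j}|\langle a_j,g\rangle|\le C\,2^{-j/3}\sqrt{(d(j+1)+\Lambda)/n}.$$

Sum over $j$, average over $\omega$ using $\mathbf E\Lambda\le\ln\mathcal T$, and apply Lemma 2. □

### 2.4 Relation with Previous Works

Consider a uniform partition with $|S|=m$ and $20\le m\le N-20$, and let $R_Z$ be the risk on the full sample. The Bernoulli KL-divergence dominates $\mathcal D_H$. Equation (9) of Bégin et al. [2014] therefore shows that their function $\mathcal D^\star_{m/N}$ satisfies

$$m\mathcal D^\star_{m/N}(R_S,R_Z)\ge m\mathcal D_H(R_S,R_Z)+(N-m)\mathcal D_H(R_U,R_Z)\ge m\big(1-\tfrac mN\big)\mathcal D_H(R_S,R_U).$$

Their Theorem 6 then bounds $\mathcal T$ by $3\ln(m)\sqrt n$, with $n=m(1-m/N)$. Our Theorem 9(a) thus recovers the rate of their explicit bound, up to a constant, with the imputed risk in place of the training risk. It additionally allows the prior to depend on the split, and the classifiers to be defined on $U$ only. For a fixed prior and a uniform split, their bound remains numerically preferable.

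Catoni [2007] lets the prior depend on the data, subject to exchangeability. The transductive bounds of Tang and Liu [2023] and Yang [2026], and the optimal agnostic learner of Mathiasen et al. [2026], concern uniform splits or independent examples.

The closest work is that of Chen et al. [2020]. They introduce the model of a known design with worst-case values, ask which designs permit learning, and treat means and linear regression. Qiao and Valiant [2019] treat finite classes under temporal splits. To our knowledge, no earlier result covers VC classes under general designs. Combining Sauer's lemma with Chebyshev's inequality would require $v\ll (N/d)^{-d}$, whereas uniformly random $f$ shows that $v\ge1/(4N)$ always.

Several of our tools are borrowed. Covers built from unlabeled data go back to Benedek and Itai [1991], and chaining for VC classes to Dudley [1978]. The combination of the minimax theorem with a thresholded vote, as in Lemma 8, appears in the proof of the dense model theorem by Reingold et al. [2008]. Section 3 uses moment matching in the spirit of Diakonikolas et al. [2017], and the sparsification argument of Newman [1991].

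### 2.5 Computing the Estimates

Lemma 2 solves a game over $2^N$ labelings. For Theorem 6, this can be avoided by adapting the semidefinite program of Chen et al. [2020] and the Gaussian rounding of Nesterov [1998].

**Proposition 11.** *Under the assumptions of Theorem 6, its rate is attained by risk estimates that are affine in $y_S$. Given the links of Lemma 3, their coefficients are obtained from a semidefinite program of size polynomial in $N$ and $|\Omega|$.*

*Proof.* Keep the notation of the proof of Theorem 6. For matrices $A=(A_\omega)$, define the symmetric matrix $V(A)$ by

$$y^\top V(A)y=\mathbf E_\omega\sum_{j=0}^J2^{-j/2}D_j^{-1/4}\,\|\Pi_j(y_U-A_\omega y_S)\|^2 .$$

Minimize $\operatorname{tr}\Delta$ over $A$ and diagonal $\Delta\succeq V(A)$. By Schur complements, this is a semidefinite program. By duality and the minimax theorem, its value is $\max_\Theta\inf_A\operatorname{tr}(V(A)\Theta)$, where $\Theta$ ranges over correlation matrices.

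Let $\gamma\sim\mathcal N(0,\Theta)$. Choose $A_\omega\gamma_S=\mathbf E[\gamma_U\mid\gamma_S]$, and set $\zeta=\gamma_U-A_\omega\gamma_S$. The orthogonal projection onto the span of the random variables $\zeta_i$ annihilates all functions of $\gamma_S$. It sends $\operatorname{sgn}\gamma_i$ to $\sqrt{2/\pi}\,\zeta_i$. Repeating the proof of Lemma 4 with this projection and $y=\operatorname{sgn}\gamma$ gives $\mathbf E\langle\zeta,\zeta'\rangle^2\le\pi^2v$. By (5) and Jensen's inequality, the value of the program is at most $\pi\sigma\sqrt v$.

Take a feasible point of value at most $4\sigma\sqrt v$. Then $y^\top V(A)y\le4\sigma\sqrt v$ for every labeling. Estimate $R_U(h)$ by $\frac12(1-\langle h_J,A_\omega y_S\rangle)$. By Cauchy–Schwarz, the expected maximal error is at most

$$2^{-J}+\sqrt{2\sigma\,y^\top V(A)y}\le2^{-J}+\sqrt8\,\sigma v^{1/4},$$

which does not exceed the bound (6). □

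## 3 STUDY OF TIGHTNESS

The lower bounds of this section hold for all learners, including those that predict outside the class.

### 3.1 Designs that Attain the Bounds

Let $\mathcal H$ be a class on a finite set $W$. Suppose that a test set is divided equally into *types* $(w,s)\in W\times\{-1,1\}$. The *copy* of $h\in\mathcal H$ is the classifier equal to $h(w)$ on type $(w,1)$ and to $-1$ on type $(w,-1)$.

Copying a class does not increase $\Phi$. Indeed, given an admissible vector on the test set, let $g(w)$ be half its mean on type $(w,1)$. Then $g$ is admissible by (4) and Jensen's inequality, and it gives the same expected maximum. The next result is therefore a converse to Theorem 5(a).

**Theorem 12.** *For any $v\in(0,1]$ and any class $\mathcal H$ with $\Phi(\mathcal H,v)>0$, there are a design and copies $\mathcal H_\omega$ of $\mathcal H$ such that:*

*a) $\mathbf E_\omega(\bar f_S-\bar f_U)^2\le v$ for every $f\in\{0,1\}^N$;*

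*b) every learner has regret at least $\Phi(\mathcal H,v)/5$ on some labeling;*

*c) the sets $S\cup U$ of two different splits share at most two inputs.*

*Proof.* Choose a $v$-admissible $g$ with $\theta=\mathbf E\max_h\langle h,g\rangle>\frac45\Phi(\mathcal H,v)$. Fix a multiple $m$ of $2|W|$ with $m\ge2/v$, then a large $b$, and finally a large $B$. The inputs are the $N=2^bB$ pairs formed by a vector in $\{-1,1\}^b$ and a *tag* in $\{1,\dots,B\}$. Consider the following preliminary design.

1. Draw independent copies $g_1,\dots,g_b$ of $g$.
2. For $S$, draw $m$ independent uniform vectors.
3. For $U$, draw $m/(2|W|)$ independent vectors of each type $(w,s)$. Such a vector has independent coordinates, of means $s\,g_1(w),\dots,s\,g_b(w)$.
4. Give these $2m$ vectors distinct tags, uniformly at random.

*Validation.* Fix $f$. We may treat the tags as independent, since this changes the law by at most $4m^2/B$ in total variation. Let $F:\{-1,1\}^b\to[0,1]$ be the average of $f$ over tags, with Fourier coefficients $\hat F(T)$. Given the $g_j$, the difference $\bar f_U-\bar f_S$ has variance at most $1/(2m)\le v/4$, and mean

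$$X=\sum_{|T|\ge2\text{ even}}\hat F(T)\,c_T,\qquad c_T=\frac1{|W|}\sum_{w}\prod_{j\in T}g_j(w). \tag{9}$$

The odd terms cancel because of the sign $s$. As the $g_j$ are independent and centered, the $c_T$ are orthogonal. For $|T|\ge2$, Equation (4) gives

$$\mathbf Ec_T^2=\frac1{|W|^2}\sum_{w,w'}\big(\mathbf E\,g(w)g(w')\big)^{|T|}\le v .$$

Hence $\mathbf EX^2\le v\operatorname{Var}F\le v/4$, and $\mathbf E(\bar f_S-\bar f_U)^2\le v/2+4m^2/B$.

*Regret.* Let $y^j$ label each input by the $j$th coordinate of its vector, and draw $j$ uniformly. Given $g_j$, the copy of $h$ has expected inner product $\frac12\langle h+1,g_j\rangle$ with $y^j$. By Jensen's inequality and $\mathbf Eg=0$, the quantity

$$\alpha^*(\omega)=\frac1b\sum_j\max_{h\in\mathcal H_\omega}\langle h,y^j\rangle$$

has expectation at least $\theta/2$.

The values of $y^j_S$ divide $\{1,\dots,b\}$ into at most $2^m$ groups $E$, and a learner cannot distinguish indices in the same group. Its inner product with $y^j$, averaged over $j$, is therefore at most

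$$\alpha(\omega)=\frac1{bm}\sum_{i\in U}\sum_E\Big|\sum_{j\in E}y_i^j\Big|.$$

Each test vector is marginally uniform and independent of the training vectors. Thus $\mathbf E\alpha\le\frac1b\mathbf E\sum_E\sqrt{|E|}\le\sqrt{2^m/b}$. For large $b$, we get $\frac12\mathbf E(\alpha^*-\alpha)>\Phi(\mathcal H,v)/5$.

*Sparsification.* The final design is uniform on $\lceil B^{4/3}\rceil$ independent draws from the preliminary one. Let $B\to\infty$. Two draws share three tags with probability $O(B^{-3})$, so (c) holds with probability tending to one.

The number of draws grows faster than $N$. By Hoeffding's inequality and a union bound over the $2^N$ vectors $f$, the average of any fixed bounded function of $\bar f_S-\bar f_U$ approaches its expectation in probability, uniformly in $f$. This gives (a).

The average of $\frac12(\alpha^*-\alpha)$ also approaches its expectation. It bounds from below the regret of every learner, averaged over $j$, which gives (b). □

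**Corollary 13.**

*a) For any $d\ge3$ and any $v\in(0,1]$, there are a design of validation variance at most $v$ and a fixed class of VC dimension at most $d$, for which every learner has regret at least $\frac1{10}v^{1/(d+2)}$ on some labeling.*

*b) For any $n\ge2$, there are a design with $\mathcal T\le2$ for $\mathcal D_2$ and classes $\mathcal H_\omega$ of two classifiers, for which every learner has regret at least $c\ln(n)/\sqrt n$ on some labeling. Hence the logarithm in Theorem 9(b) cannot be replaced by a factor $o(\ln n)$.*

*Proof.* (a) Let $q$ be a power of two with $v^{-1/(d+2)}<q\le2v^{-1/(d+2)}$. Let $W=\mathbb F_q^d$, and let $\mathcal H$ consist of the classifiers that are positive exactly on an affine hyperplane. Take $g(w)=I(w\in L)-1/q$ for a uniform hyperplane $L$. This vector is centered.

The product $\langle g,g'\rangle$ is $(q-1)/q^2$ for equal hyperplanes, $-1/q^2$ for distinct parallel ones, and zero otherwise. There are at least $q^{d-1}$ directions, so

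$$\mathbf E\langle g,g'\rangle^2\le\frac1{q^{d-1}}\cdot\frac{q-1}{q^4}\le q^{-(d+2)}\le v .$$

Also $\max_h\langle h,g\rangle=2(q-1)/q^2\ge1/q$. Theorem 12 gives the stated regret against the copies $\mathcal H_\omega$.

Extend each copy by $-1$ outside its test set, and take the union over all splits. This is a fixed class, and the regret against it can only be larger. Suppose that it shatters $d+1\ge4$ inputs. A classifier positive on all of them comes from some split $\omega$. In that split, their types $(w_i,1)$ have all $w_i$ on one hyperplane. Some $w_i$ then lies in the affine span of the others. By Theorem 12(c), any classifier positive on the other $d$ inputs also comes from $\omega$, so it is positive on input $i$ too. This contradicts shattering.

(b) Use the construction of Theorem 12 with $W=\{1,\dots,k\}$, the two constant classifiers, and $m\ge k^2$. Take $g(w)=\xi/w$ for a uniform sign $\xi$, so that $\theta\ge\ln(k)/k$.

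Let $F_0$ be the even part of $F$ minus its mean. Let $T_a$ be the noise operator, which multiplies Fourier coefficients of degree $j$ by $a^j$. Equation (9) becomes

$$X=\frac1k\sum_{w=1}^k(T_{1/w}F_0)(\xi_1,\dots,\xi_b).$$

For $p\ge2$, hypercontractivity [Bonami, 1970] gives $\|T_{1/\sqrt p}F_1\|_p\le\|F_1\|_2$ for every function $F_1$ on the cube. Since $|F_0|\le1$ and $F_0$ has no terms of degree below two, $\|T_aF_0\|_p\le\min(1,pa^2)$. Therefore

$$\|X\|_p\le\frac1k\sum_{w}\min(1,p/w^2)\le2\sqrt p/k .$$

By Hoeffding's inequality, $\bar f_U-\bar f_S-X$ has $L^p$ norm at most $C\sqrt{p/m}$. For $k=\lceil C\sqrt n\rceil$ with $C$ large enough, these moment bounds give $\mathbf Ee^{n(\bar f_S-\bar f_U)^2}\le3/2$. After sparsification, $\mathcal T\le2$ and the regret is at least $\theta/5\ge c\ln(n)/\sqrt n$.

Finally, suppose that Theorem 9(b) held with a factor $o(\ln n)$. Taking $P_\omega$ uniform on $\mathcal H_\omega$ and integrating over $\delta$ would give regret $o(\ln(n)/\sqrt n)$, a contradiction. □

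### 3.2 What the Learner Must Know

For a design from Theorem 12, consider the classifiers that are positive exactly on one test set. By part (c), they form a class of VC dimension at most 3. When all labels are negative, one of them always has training risk 0 and test risk 1. Thus uniform convergence fails for every weighting of the training set, although Theorem 6 applies.

Our imputations succeed by using the design and all the unlabeled inputs. Neither can be withheld.

**Proposition 14.** *For any $v\in(0,1]$, there is a class of VC dimension at most 4 with the following property. Suppose that a learner either sees only the inputs in $S\cup U$, or does not know the design. Then its expected test risk is at least $1/2$ for some full sample labeled by a member of the class and some design of validation variance at most $v$.*

*Proof.* Take a design on indices $1,\dots,N$ satisfying Theorem 12(a) and (c). For $\xi\in\{-1,1\}^\Omega$, define inputs and labels by

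$$x_i(\xi)=\big(i,\ (\xi_\omega)_{\omega:\,i\notin S_\omega\cup U_\omega}\big),\qquad y_i(\xi)=\prod_{\omega:\,i\in U_\omega}\xi_\omega .$$

Let $h_\xi$ equal $y_i(\xi)$ at each $x_i(\xi)$, and $-1$ on all other possible inputs.

Three inputs with distinct indices determine all but at most one coordinate of $\xi$. Hence at most two classifiers are positive on any three given inputs, and no five inputs are shattered.

Draw $\xi$ uniformly. Under the split $\omega$, flipping $\xi_\omega$ preserves the inputs in $S\cup U$ and the training labels, and reverses every test label. A learner that sees only these inputs therefore has average risk $1/2$.

For the second case, let the full sample consist of all possible inputs, labeled by $h_\xi$. Let the design be the image of the previous one under $i\mapsto x_i(\xi)$. It still satisfies Theorem 12(a), and the same flip applies. □

## 4 CONCLUSION

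For a known design that is independent of the labels, with all inputs known, validating one classifier suffices to learn every VC class. For $d\ge3$, the worst-case rate in terms of the validation variance is $v^{1/(d+2)}$, up to universal constants. A Chernoff-type guarantee for one classifier restores the classical square-root rate, and allows PAC-Bayesian priors that depend on the split.

Particular designs may admit much faster rates than the worst case. Our constants are not tuned, and we do not know how to compute the imputation of Theorem 9 efficiently.
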